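\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\wb}{\mathbf b}
\newcommand{\wc}{\mathbf c}
\newcommand{\eps}{\varepsilon}

\title{Competing with the best unimodal stepsize schedule:\\ controlled SGD for least squares and the limits of control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled mini-batch methods try to replace the tuning of a stepsize schedule by occasional evaluations of the objective and restarts. We ask whether such a method can match, on each individual problem, the schedule that is best for that problem. For averages of convex quadratics with $L$-Lipschitz gradients, sampled with replacement, we give a positive answer. An algorithm that tries logarithmically many preset warm-up-and-decay schedules attains $1+\delta$ times the expected optimality gap of the best unimodal schedule of $T$ stepsizes not exceeding $1/(2L)$, plus an additive term proportional to a tolerance $\eps$. Given a rough estimate of $L$, it takes $O(\delta^{-1}T\log^7(2T/\eps))$ steps. Nothing else is assumed about the spectrum, the data or the residuals. We then show that three ingredients of this result are needed. Preset schedules without warm-up can require almost quadratically more steps. Under Incremental Gradient or Random Reshuffling, no preset family of epoch-wise schedules in the same stepsize range has polylogarithmic overhead, even on least squares. On general smooth convex sums, every randomized first-order algorithm can need $2^{\Omega(\sqrt T)}$ evaluations to match a nonincreasing schedule of $T$ steps.
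\end{abstract}

\section{Introduction}

We study the minimization of a finite sum
\begin{equation}\label{eq:problem}
\min_{w\in\R^n}\quad f(w)=\frac1P\sum_{p=1}^P f_p(w),
\end{equation}
where the components $f_p$ have Lipschitz gradients. In the training of a statistical model, $f_p$ is the loss on one sample or on one mini-batch. When $P$ is large, the standard tool is the iteration
\begin{equation}\label{eq:iteration}
w^{t}=w^{t-1}-\zeta_t\nabla f_{p_t}(w^{t-1}),\qquad t=1,2,\dots
\end{equation}
In Stochastic Gradient Descent (SGD) the indices $p_t$ are independent and uniform \cite{RM}. The Incremental Gradient method (IG) visits them in a fixed cyclic order. Random Reshuffling (RR) draws a new permutation for each epoch of $P$ steps \cite{GOP,MKR,Liu}.

With any of these rules, the outcome depends heavily on the schedule $(\zeta_t)$, which is usually found by trial and error. Seccia, Coppola, Liuzzi and Palagi \cite{CMA} proposed to leave this choice to the algorithm. Their Controlled Mini-batch Algorithm (\texttt{CMA}) evaluates $f$ after each epoch. It uses the value to accept the epoch, extend it or restart from the previous point, and to decide whether to reduce the stepsize. They prove that some limit point is stationary, and in their experiments the method outperforms IG with a tuned rule. This suggests a question that a convergence theorem does not address:
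\begin{quote}
Can function evaluations and restarts give, at a small extra cost and on every problem, the accuracy of the schedule that one would choose after trying all schedules on that problem?
\end{quote}

The theory of tuning-free optimization answers a different question. The methods and lower bounds of \cite{CH,KJ,AK} are measured against the \emph{worst-case guarantee} of tuned SGD on a class of problems. Likewise, the schedules of \cite{DCMM}, which often display a warm-up followed by a decay, and the analysis of \cite{Schaipp} are based on upper bounds. On a given problem a tuned schedule can do far better than such bounds predict. Search procedures such as Hyperband \cite{Hyperband} do use actual performance, but their guarantees depend on how many candidates must be tried before a good one appears.

The closest results concern least squares. Ge, Kakade, Kidambi and Netrapalli \cite{Ge} showed that geometric decay is minimax optimal up to a logarithm. Pan, Ye and Zhang \cite{Pan} adapted the schedule to a known spectrum. Wu, Zou, Braverman, Gu and Kakade \cite{Wu} proved problem-dependent upper and lower bounds under moment conditions on the data and the noise, and used them to compare geometric and polynomial decay instance by instance. These comparisons go through an explicit formula for the risk. For an arbitrary data set, noise can pass between eigenspaces in an arbitrary pattern, and no formula of that kind is available. We are not aware of a result that compares one algorithm with all unimodal schedules on all least squares problems.

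\section{Assumptions and summary of contributions}\label{sec:summary}

The positive result uses the following three assumptions.

\begin{assumption}\label{ass:smooth}
Each $f_p$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $w^*$.
\end{assumption}

\begin{assumption}\label{ass:quad}
Each $f_p$ is a quadratic polynomial.
\end{assumption}

\begin{assumption}\label{ass:iid}
The indices $p_t$ in \eqref{eq:iteration} are independent and uniform on $\{1,\dots,P\}$.
\end{assumption}

The Hessian of $f$ may be singular, and the starting point $w^0$ is arbitrary. We write
\[
f^*=f(w^*),\qquad \sigma^2=\frac1P\sum_{p=1}^P\|\nabla f_p(w^*)\|^2,\qquad \Delta=f(w^0)-f^*+\frac{\sigma^2}{L}.
\]
A \emph{schedule} is a deterministic finite sequence $\zeta=(\zeta_1,\dots,\zeta_m)$ of positive numbers. Its \emph{expected gap} is $\cE(\zeta)=\E f(w^m)-f^*$. Let $\mathcal S_T$ be the set of schedules with $m\le T$ such that, for all $t$,
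\begin{equation}\label{eq:class}
\frac1T\min\Big\{\sum_{r\le t}\zeta_r,\ \sum_{r\ge t}\zeta_r\Big\}\le\zeta_t\le\frac1{2L}.
\end{equation}
The left inequality holds for every \emph{unimodal} schedule, that is, one that is first nondecreasing and then nonincreasing. This covers constant stepsizes and step, polynomial, linear and cosine decay, with or without warm-up. It also covers every sequence of keep-or-reduce decisions of the kind made by \texttt{CMA}.

Our main result is Proposition \ref{prop:main}. Under Assumptions \ref{ass:smooth}--\ref{ass:iid}, for $\delta,\eps\in(0,1]$, a controlled algorithm returns a point $\bar w$ with
\begin{equation}\label{eq:main}
\E f(\bar w)-f^*\le(1+\delta)\inf_{\zeta\in\mathcal S_T}\cE(\zeta)+\eps\Delta .
\end{equation}
The infimum is taken for the given problem and starting point. With
\[
\ell=6+\log(T^2/\eps),
\]
the algorithm uses $O(T\ell^7/\delta)$ component gradients and $O(\ell)$ evaluations of $f$. The only information it needs about the problem is the value of $L$ up to a factor $e^{O(\ell)}$. So in this setting the whole shape of a schedule is worth at most a polylogarithmic factor in the number of steps, and only one parameter has to be searched.

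Three negative results delimit this statement.
\begin{itemize}
\item \emph{Warm-up is needed.} On a problem in three variables that satisfies all three assumptions, nonincreasing schedules with stepsizes at most $1/L$ need $\Omega(T^2/\log T)$ steps to match a schedule in $\mathcal S_T$ (Proposition \ref{prop:warm}).
\item \emph{Preset schedules need independent sampling.} Consider any preset family of schedules that are constant on epochs and bounded by $1/(2L)$. On some least squares problem its overhead is exponential under IG, and on some other it is polynomial under RR (Propositions \ref{prop:IG} and \ref{prop:RR}).
\item \emph{Convexity is not enough.} Without Assumption \ref{ass:quad}, no first-order algorithm satisfies \eqref{eq:main} at a cost polynomial in $T$ and $\ell$. This holds under each of the three sampling rules and includes \texttt{CMA} (Proposition \ref{prop:convex}).
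\end{itemize}

The proof of \eqref{eq:main} never computes the risk of a schedule. It represents a run with small steps as a mixture of runs with larger ones. The device is related to the uniformization of Markov chains and to the use of Bernoulli sums for averaged iterations in \cite{CSV}. The expansion in powers of the noise is classical \cite{AMP}. The stability of the last iterate under logarithmically weak multiplicative noise is in the spirit of \cite{VPF}.

Section \ref{sec:framework} develops the comparison tools. Section \ref{sec:algorithm} presents the algorithm and its analysis. Section \ref{sec:limits} treats sampling without replacement and non-quadratic sums, and Section \ref{sec:conclusions} lists what remains open.

\section{A unified framework for comparing schedules and basic properties}\label{sec:framework}

In this section and the next, Assumptions \ref{ass:smooth}--\ref{ass:iid} hold. In the proofs we rescale so that $L=1$. For a uniform index $p$, let $A=\nabla^2f_p$, $\xi=\nabla f_p(w^*)$ and $H=\E A$. For $x=w-w^*$ put
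\[
|x|^2=x^\top Hx=2(f(w)-f^*),\qquad \nu(x)=(A-H)x+\xi .
\]
Then $\E\nu(x)=0$. Since $0\preceq A\preceq I$, we also have
\begin{equation}\label{eq:moments}
\E\|(A-H)x\|^2\le\E\|Ax\|^2\le|x|^2,\qquad \E|\xi|^2\le\sigma^2 .
\end{equation}

It is useful to separate the length of a step from the strength of its noise. A \emph{step} with \emph{length} $a>0$ and \emph{temperature} $\theta\ge0$ is the random affine map
\[
x\mapsto(I-aH)x-\sqrt{a\theta}\,\nu(x),
\]
computed with a fresh index. Iteration \eqref{eq:iteration} is the case $a=\theta=\zeta_t$. The step $(a',\theta')$ is \emph{finer} than $(a,\theta)$ if $a'\le a$ and $\theta'\le\theta$.

A \emph{word} $\wb$ is a finite sequence of steps $(a_t,\theta_t)$, and its \emph{duration} is $\sum_ta_t$. Step $t$ \emph{starts at time} $\sum_{r<t}a_r$. We write $\wb\wc$ for $\wb$ followed by $\wc$, and $\wb_{\le t}$, $\wb_{>t}$, $\wb_{(k,t]}$ for the obvious subwords.

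A word maps $x$ to $Mx+Z$ for a random pair $(M,Z)$. For an input $x$ that is independent of $(M,Z)$, define
\[
\cR(\wb,x)=\E|Mx+Z|^2,\qquad \cB(\wb,x)=\E|Mx|^2,\qquad \cV(\wb)=\E|Z|^2 .
\]
Each of these three numbers is at most twice the sum of the other two. Moreover $Z=-\sum_t\sqrt{a_t\theta_t}\,M_{>t}\xi_t$, where $M_{>t}$ is the linear part of $\wb_{>t}$. Term $t$ has mean zero given the later indices, so the terms are orthogonal and
\begin{equation}\label{eq:V}
\cV(\wb)=\sum_ta_t\theta_t\,\cB(\wb_{>t},\xi).
\end{equation}

\begin{lemma}\label{lem:basic}
The following statements hold for $\cR$, and also with $\cB$ in place of $\cR$.
\begin{itemize}
\item[i)] If all temperatures of $\wb$ are multiplied by $c\ge0$, then $\cR(\wb,x)$ becomes a polynomial in $c$ with nonnegative coefficients. Its constant term is $\E|\prod_t(I-a_tH)x|^2$.
\item[ii)] If $(a',\theta')$ is finer than $(a,\theta)$ and $\alpha=a'/a$, then for all words $\wb,\wc$
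\[
\cR(\wb\,(a',\theta')\,\wc,x)\le\alpha\,\cR(\wb\,(a,\theta)\,\wc,x)+(1-\alpha)\,\cR(\wb\wc,x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the cone of nonnegative polynomials of degree at most two. Its elements are convex. For $q\in\mathcal Q$, the expected value of $q$ after a step $(a,\theta)$ from $x$ is $D_aq(x)+a\theta\,Gq(x)$, where
\[
D_aq(x)=q((I-aH)x),\qquad Gq(x)=\tfrac12\,\E\,\nu(x)^\top(\nabla^2q)\,\nu(x).
\]
Both operators are linear and preserve $\mathcal Q$. Expanding the product of the operators $D_{a_t}+c\,a_t\theta_tG$, applied to $|\cdot|^2$, proves i).

For ii), take $q=\cR(\wc,\cdot)\in\mathcal Q$. We have $I-a'H=\alpha(I-aH)+(1-\alpha)I$, so convexity gives $D_{a'}q\le\alpha D_aq+(1-\alpha)q$. Also $a'\theta'Gq\le\alpha a\theta Gq$. Add these inequalities and take the expectation at the point produced by $\wb$. The statements for $\cB$ are the case $\xi=0$.
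\end{proof}

By repeating ii), we can bound the risk of a long word of fine steps by that of words which begin with a prescribed coarser word.

\begin{lemma}\label{lem:thin}
Let $\wb$ have $m$ steps, let $s_t$ be the duration of $\wb_{\le t}$, and let $\wc$ have duration at least $2\ell s_m$. Suppose that, for each $t\le m$, every step of $\wc$ that starts before time $2\ell s_t$ is finer than step $t$ of $\wb$. Then there is a random pair of indices $(\tau,\iota)$ such that
\[
\cR(\wc,x)\le\E\,\cR(\wb_{\le\tau}\wc_{>\iota},x),\qquad \cB(\wc,x)\le\E\,\cB(\wb_{\le\tau}\wc_{>\iota},x).
\]
With probability at least $1-2me^{-\ell}$, we have $\tau=m$ and all steps of $\wc_{\le\iota}$ start before time $2\ell s_m$.
\end{lemma}

\begin{proof}
Let $a_t$ and $a_i'$ be the lengths in $\wb$ and $\wc$. Define a Markov chain on pairs $(t,i)$, started at $(0,0)$. Suppose that $t<m$ and that step $i+1$ of $\wc$ exists and is finer than step $t+1$ of $\wb$. Then the chain moves to $(t+1,i+1)$ with probability $a'_{i+1}/a_{t+1}$, and otherwise to $(t,i+1)$. In all other cases it stops. Let $(\tau,\iota)$ be its final state. By Lemma \ref{lem:basic} ii), no move decreases the expectation of $\cR(\wb_{\le t}\wc_{>i},x)$ or of $\cB(\wb_{\le t}\wc_{>i},x)$. This proves the two inequalities.

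Fix $k\le m$, and let $i_k$ be the number of steps of $\wc$ that start before time $2\ell s_k$. Their total length is at least $2\ell s_k$. For $t\le k$ put
\[
\phi(t)=\prod_{t<r\le k}\Big(1-\frac{a_r}{2s_k}\Big)^{-1}\in[1,2].
\]
After a move from $(t,i)$ with $t<k$, the expected value of $\phi$ is $(1-a'_{i+1}/(2s_k))\phi(t)$. Hence the probability that the chain visits a state $(t,i_k)$ with $t<k$ is at most
\[
\phi(0)\exp\Big(-\sum_{i\le i_k}\frac{a_i'}{2s_k}\Big)\le2e^{-\ell}.
\]
Suppose that none of these $m$ events occurs. A stop at $(t,i)$ with $t<m$ requires $i\ge i_{t+1}$, so it is excluded. The chain therefore reaches $t=m$, and it does so with $i\le i_m$.
\end{proof}

We call a word \emph{quiet} if its lengths are at most $1/2$, its temperatures are at most $1/(16\ell)$, and its duration is at most $9\ell T$. A quiet word has $\sum_ta_t\theta_t\le T$. The next lemma, proved in the Appendix, says that a quiet word cannot amplify an initial error much. It also cannot remove much of it in a short final stretch.

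\begin{lemma}\label{lem:quiet}
Let $\wb$ be a quiet word of duration $U$. Then
\begin{itemize}
\item[i)] $\cB(\wb,x)\le2\,\E|x|^2$ and $\cR(\wb,x)\le4\,\E|x|^2+4T\sigma^2$;
\item[ii)] $\E|x|^2\le16^U\cB(\wb,x)$;
\item[iii)] if $\wb_{>t}$ has duration at most $U/\ell+1/2$, then $\cB(\wb_{\le t},x)\le128\,\cB(\wb,x)+e^{-\ell}\,\E|x|^2$.
\end{itemize}
\end{lemma}

\section{A controlled warm-up and decay algorithm}\label{sec:algorithm}

Let $\texttt{Block}(w,\zeta)$ be the result of $N$ steps of SGD from $w$ with constant stepsize $\zeta$. Algorithm \ref{alg:main} follows a main run whose stepsize doubles after each block. After each such block it performs a decay and evaluates $f$ at the trial point so obtained. It then restarts from the point where the decay began. It stores three vectors, and it uses $N(J+1)(J+4)/2$ component gradients and $J+2$ values of $f$.

\begin{algorithm}[htb]
\caption{Controlled Warm-up and Decay Algorithm}\label{alg:main}
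\begin{algorithmic}[1]
\State \textbf{Input:} $w^0\in\R^n$, a base stepsize $\eta>0$, integers $N$ and $J$
\State Set $w=w^0$ and $\bar w=w^0$
\For{$j=0,\dots,J$}
  \State Set $w=\texttt{Block}(w,2^j\eta)$, and then $\widetilde w=w$
  \For{$i=j,j-1,\dots,0$}
    \State Set $\widetilde w=\texttt{Block}(\widetilde w,2^i\eta)$
  \EndFor
  \State \textbf{if} $f(\widetilde w)<f(\bar w)$ \textbf{then} set $\bar w=\widetilde w$
\EndFor
\State \textbf{Output:} $\bar w$
\end{algorithmic}
\end{algorithm}

The trial point of round $j$ is produced by the ascending blocks $0,1,\dots,j$ followed by the descending blocks $j,\dots,1,0$. We call this schedule the \emph{tent of height $j$}. Increasing the stepsize to probe its range \cite{Smith} and branching a decay off a main run \cite{Hagele} are established practices. What is new here is the guarantee.

\subsection{Convergence analysis}

Let $\Gamma\ge1$ be a parameter, and suppose that
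\begin{equation}\label{eq:param}
N\ge96\,\Gamma\ell^5T,\qquad N\eta L\le e^{-\ell},\qquad 2^JN\eta L\ge\ell T .
\end{equation}
Recall that $L=1$. Block $i$ has duration $d_i=2^iN\eta$. Fix a competitor $\zeta\in\mathcal S_T$ with $m$ steps, and put
\[
s_t=\sum_{r\le t}\zeta_r,\qquad S=s_m,\qquad u_t=S-s_t,\qquad \bar x_t=\prod_{r\le t}(I-\zeta_rH)x_0,
\]
where $x_0=w^0-w^*$. Let $R=2\cE(\zeta)$ and $W=|x_0|^2+\sigma^2\le2\Delta$. The symbol $\lesssim$ hides only absolute constants, which do not depend on $\Gamma$. Note that $T^2e^{-\ell}\le\eps$.

Assume for now that $S>2d_0$, and let $j$ be the least index with $d_j\ge2\ell S$. Since $S\le T/2$, we have $1\le j\le J$ and $d_j<4\ell S$. We compare two words:
\begin{itemize}
\item $\wb$ has the steps $(\zeta_t,\zeta_t/(8\ell))$, so it is the competitor with \emph{weakened} noise;
\item $\wc$ is the tent of height $j$ with all temperatures \emph{multiplied} by $\Gamma$.
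\end{itemize}
The duration of $\wc$ is less than $16\ell S$, and its temperature in block $i$ is
\begin{equation}\label{eq:temp}
\frac{\Gamma d_i}{N}\le\frac{d_i}{96\ell^5T}\le\frac{S}{24\ell^4T}.
\end{equation}
Hence any subword of $\wb$ followed by any subword of $\wc$ is quiet. In $\wc$ lengths do not exceed temperatures, and in $\wb$ temperatures do not exceed lengths. So a step of $\wc$ is finer than a step of $\wb$ as soon as its temperature is not higher.

By Lemma \ref{lem:basic} i), $|\bar x_m|^2\le\cR(\wb,x_0)\le R$. Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\cR(\wb_{>t},\bar x_t)\le R\qquad\text{for all }t .
\end{equation}
Finally, let $t_1$ be the last index with $u_{t_1}\ge S/\ell$. Then
\begin{equation}\label{eq:t1}
S/\ell\le u_{t_1}\le S/\ell+1/2,\qquad s_t>S/2\quad\text{for }t>t_1 .
\end{equation}

We first show that a suitable suffix of $\wc$ damps every error about as well as a late suffix of $\wb$.

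\begin{lemma}\label{lem:suffix}
Let $k\ge t_1$ and let $\wc'$ be a suffix of $\wc$. Suppose either that $u_k\le1$, or that $\wc'$ has duration at least $2\ell u_k$ and temperatures at most $u_k/(8\ell^2T)$. Then
\[
\cB(\wc',x)\le256\,\cB(\wb_{>k},x)+6Te^{-\ell}\,\E|x|^2 .
\]
\end{lemma}

\begin{proof}
If $u_k\le1$, Lemma \ref{lem:quiet} i) and ii) give $\cB(\wc',x)\le32\,\cB(\wb_{>k},x)$.

Otherwise, let $k'$ be the first index with $u_{k'}<u_k/\ell$. For $k<t\le k'$, both $u_{t-1}$ and $s_t$ are at least $u_k/\ell$, the latter by \eqref{eq:t1}. By \eqref{eq:class}, step $t$ of $\wb$ has temperature at least $u_k/(8\ell^2T)$. So Lemma \ref{lem:thin} applies to $\wb_{(k,k']}$ and $\wc'$. On its good event, Lemma \ref{lem:quiet} i) and iii) give
\[
\cB(\wb_{(k,k']}\wc'_{>\iota},x)\le2\,\cB(\wb_{(k,k']},x)\le256\,\cB(\wb_{>k},x)+2e^{-\ell}\,\E|x|^2 .
\]
The complementary event has probability at most $2Te^{-\ell}$. On it the random word is still quiet, so its value of $\cB$ is at most $2\,\E|x|^2$.
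\end{proof}

Next we bound the effect of the residuals $\xi$. In the run of the competitor this effect might be cancelled by that of the initial error. The first part of the proof shows that no substantial cancellation can occur after step $t_1$.

\begin{lemma}\label{lem:noise}
We have $\cV(\wb_{>t_1})\lesssim R+\eps W$ and $\cV(\wc)\lesssim R+\eps W$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:quiet} iii) to the word with steps $(\zeta_t,0)$. By \eqref{eq:t1}, $|\bar x_{t_1}|^2\le128R+e^{-\ell}W$. With \eqref{eq:jensen} and Lemma \ref{lem:quiet} i), this gives
\[
\cV(\wb_{>t_1})\le2\,\cR(\wb_{>t_1},\bar x_{t_1})+2\,\cB(\wb_{>t_1},\bar x_{t_1})\le2R+4|\bar x_{t_1}|^2\lesssim R+\eps W .
\]

For the second claim, we match each block of the decay with a step of the competitor. For $0\le i\le j$ let $U_i=2^{i-j}S/\ell$, so that $2\ell^2U_i\le d_i\le4\ell^2U_i$. Let $o_{ik}$ be the length of $[u_k,u_{k-1}]\cap[U_i/2,U_i]$. Then $\sum_ko_{ik}=U_i/2$ and $\sum_io_{ik}\le\zeta_k$. If $o_{ik}>0$, then
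\begin{equation}\label{eq:match}
(U_i-1)/2<u_k<U_i\le S/\ell,
\end{equation}
and in particular $k>t_1$. Write $\beta_k=\cB(\wb_{>k},\xi)$, and let $k_i$ minimize $\beta_k$ among the indices with $o_{ik}>0$. The Cauchy--Schwarz inequality and \eqref{eq:V} give
\begin{equation}\label{eq:CS}
\sum_{i=0}^j\frac{U_i^2}{4T}\,\beta_{k_i}\le\sum_{i,k}o_{ik}^2\beta_k\le\sum_{k>t_1}\zeta_k^2\beta_k=8\ell\,\cV(\wb_{>t_1}).
\end{equation}

Divide the steps of $\wc$ into groups. For $i<j$, group $i$ is the descending block $i$, and group $j$ consists of all other steps. The sum of $a\theta$ over group $i$ is at most $3\Gamma d_i^2/N\le U_i^2/(2\ell T)$.

Let $\wc'$ be the suffix that follows a step of group $i$. We check that Lemma \ref{lem:suffix} applies to $\wc'$ with $k=k_i$. This is clear if $u_k\le1$. If $u_k>1$, then \eqref{eq:match} gives $1<U_i<3u_k$, and $i\ge1$ because $U_0\le d_0\le1$. So $\wc'$ contains the descending block $i-1$, whose duration is $d_i/2\ge2\ell u_k$. By \eqref{eq:temp}, the temperatures of $\wc'$ are at most $U_i/(24\ell^3T)\le u_k/(8\ell^2T)$, as required.

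Now \eqref{eq:V}, Lemma \ref{lem:suffix} and \eqref{eq:CS} yield
\[
\cV(\wc)\le\sum_{i=0}^j\frac{128\,U_i^2}{\ell T}\,\beta_{k_i}+6T^2e^{-\ell}\sigma^2\lesssim\cV(\wb_{>t_1})+\eps W . \qedhere
\]
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $T\ge1$ and $\delta,\eps\in(0,1]$, and let $N,\eta,J$ satisfy \eqref{eq:param} with $\Gamma=C_0/\delta$. For every $\zeta\in\mathcal S_T$ there is a schedule $\zeta'$, either empty or a tent of height at most $J$, such that
\[
\cE(\zeta')\le(1+\delta)\,\cE(\zeta)+\eps\Delta
\]
for every problem satisfying Assumptions \ref{ass:smooth}--\ref{ass:iid} and every starting point. The schedule $\zeta'$ depends on $\zeta$ only through $\sum_t\zeta_t$. Consequently, the output of Algorithm \ref{alg:main} satisfies \eqref{eq:main}.
\end{proposition}

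\begin{proof}
If $S\le2d_0$, then $R\ge|\bar x_m|^2\ge(1-4e^{-\ell})|x_0|^2$, and the empty schedule suffices. So let $S>2d_0$, and let $\zeta'$ be the tent of height $j$. We first show that
\begin{equation}\label{eq:constant}
\cR(\wc,x_0)\le C_0(R+\eps W).
\end{equation}

Let $t_0$ be the last index with $s_{t_0}\le d_0$. By \eqref{eq:t1}, $t_0\le t_1$. Since $|x_0-\bar x_{t_0}|\le d_0|x_0|$, Lemma \ref{lem:quiet} i) gives
\[
\cR(\wc,x_0)\le2\,\cR(\wc,\bar x_{t_0})+4e^{-2\ell}W .
\]

We apply Lemma \ref{lem:thin} to $\wb_{(t_0,t_1]}$ and $\wc$. To check its hypothesis, let $t_0<t\le t_1$. Then $u_{t-1}\ge S/\ell\ge s_t/\ell$, so by \eqref{eq:class} step $t$ of $\wb$ has temperature at least $s_t/(8\ell^2T)$. A step of $\wc$ that starts before time $2\ell s_t\le d_j$ lies in an ascending block $i$. That block starts at time $d_i-d_0$, so $d_i\le2\ell s_t+d_0\le3\ell s_t$. By \eqref{eq:temp}, this step is finer than step $t$ of $\wb$.

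By Lemma \ref{lem:quiet} i), the bad event of Lemma \ref{lem:thin} contributes at most $2Te^{-\ell}\cdot4TW\lesssim\eps W$ to the bound on $\cR(\wc,\bar x_{t_0})$.

To treat the good event, let $y$ be the random point produced by $\wb_{(t_0,t_1]}$ from $\bar x_{t_0}$. Then $\E|y|^2\le4TW$, and $\cR(\wb_{>t_1},y)\le R$ by \eqref{eq:jensen}. Using \eqref{eq:V}, we have
\[
\cR(\wb_{(t_0,t_1]}\wc_{>\iota},\bar x_{t_0})=\cR(\wc_{>\iota},y)\le2\,\cB(\wc_{>\iota},y)+2\,\cV(\wc).
\]
On the good event $\wc_{>\iota}$ contains all descending blocks, so its duration is at least $2\ell S$. By \eqref{eq:temp} and \eqref{eq:t1}, its temperatures are at most $u_{t_1}/(8\ell^2T)$. Lemma \ref{lem:suffix} with $k=t_1$ therefore gives
\[
\cB(\wc_{>\iota},y)\lesssim\cB(\wb_{>t_1},y)+\eps W\le2R+2\,\cV(\wb_{>t_1})+\eps W .
\]
Together with Lemma \ref{lem:noise}, this proves \eqref{eq:constant}.

The tent itself is obtained from $\wc$ by dividing the temperatures by $\Gamma$. By Lemma \ref{lem:basic} i),
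\[
2\,\cE(\zeta')\le\Big|\prod_i(I-\zeta_i'H)x_0\Big|^2+\frac1\Gamma\,\cR(\wc,x_0).
\]
We have $(1-z)^2\ge16^{-z}$ on $[0,1/2]$. So for every eigenvalue $\lambda\in[0,1]$ of $H$,
\[
\prod_i(1-\zeta_i'\lambda)^2\le e^{-4\ell S\lambda}\le16^{-S\lambda}\le\prod_t(1-\zeta_t\lambda)^2 .
\]
Hence $2\cE(\zeta')\le|\bar x_m|^2+\delta(R+\eps W)\le(1+\delta)R+2\eps\Delta$, as claimed. Finally, $f(\bar w)$ is at most the value of $f$ at $w^0$ and at every trial point. This gives \eqref{eq:main}.
\end{proof}

\begin{remark}
If $L$ is known to lie in $[L_1,L_2]$, then \eqref{eq:param} can be met with $N=O(T\ell^5/\delta)$ and $J=O(\ell+\log(L_2/L_1))$. This gives the cost stated in Section \ref{sec:summary}. Tents that are high enough to be unstable do no harm, since a trial point is kept only if it improves $f$.
\end{remark}

\begin{remark}
The proof does not use that $P$ is finite. The comparison between $\zeta$ and $\zeta'$ therefore also holds for the population loss of one-pass linear regression with bounded features and square-integrable responses, whether or not the model is well specified.
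\end{remark}

\subsection{Necessity of the warm-up}

The ascending half of a tent is not an artifact of the proof. Early large steps can transfer error from a steep direction to a flat one, where it then remains.

\begin{proposition}\label{prop:warm}
There is $c>0$ such that the following holds for every large even $T$. There is a problem satisfying Assumptions \ref{ass:smooth}--\ref{ass:iid}, with $n=3$, $P=2$, $L=1$ and $\Delta\le1$, on which a nondecreasing schedule in $\mathcal S_T$ has expected gap at most $\eps=40\,T^{-5}\log T$. Every nonincreasing schedule with stepsizes at most $1$ and expected gap at most $2\eps$ has at least $cT^2/\log T$ steps.
\end{proposition}

\begin{proof}
Let $\lambda=T^{-2}$ and $\mu=40T^{-1}\log T$, so that $\eps=\lambda^2\mu$. Take
\[
f_{1,2}(w)=\tfrac14(w_1\pm\sqrt\lambda\,w_2)^2+\tfrac\mu2w_3^2,\qquad w^0=(1,0,\mu^{-1/2}).
\]
The second moments $X_t$ and $Y_t$ of the first two coordinates satisfy
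\[
X_t=(1-\tfrac12\zeta_t)^2X_{t-1}+\tfrac14\lambda\zeta_t^2Y_{t-1},\qquad
Y_t=(1-\tfrac12\lambda\zeta_t)^2Y_{t-1}+\tfrac14\lambda\zeta_t^2X_{t-1},
\]
and $\cE(\zeta)=\frac14X_m+\frac14\lambda Y_m+\frac12\prod_t(1-\mu\zeta_t)^2$.

Take $T/2$ steps of size $\mu$ and then $T/2$ steps of size $1/2$. Let $\Pi_t=\prod_{r\le t}(1-\zeta_r/2)^2$ and $\bar Y=\max_tY_t$. Then $\Pi_t\le T^{-20}$ for $t\ge T/2$, and by induction $X_t\le\Pi_t+\lambda\bar Y$. Hence $\bar Y\le\frac14\lambda(2\mu+T^{-19}+T\lambda\bar Y)$, which gives $\bar Y\le\lambda\mu$. The expected gap is at most $\frac12\lambda^2\mu+T^{-20}\le\eps$.

Now consider a nonincreasing schedule with $m\le T^2$ steps, sum $S$ and expected gap at most $2\eps$. The third coordinate forces $16^{-\mu S}\le4\eps$, so $S-1\ge T/30$. Let $k$ be the first index with $s_k\ge1$. For $t\le k$ we have $\zeta_t\ge(S-1)/m$ and $X_{t-1}\ge1/4$. Also $\prod_t(1-\lambda\zeta_t/2)^2\ge1/4$. Therefore
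\[
2\lambda^2\mu\ge\frac\lambda4\,Y_m\ge\frac{\lambda^2}{256}\sum_{t\le k}\zeta_t^2\ge\frac{\lambda^2T}{7680\,m},
\]
which proves the claim.
\end{proof}

\section{Limits of control}\label{sec:limits}

\subsection{Sampling without replacement}

In this subsection the stepsize is constant within each epoch, as in \cite{CMA}. A schedule lists one stepsize in $(0,1/2]$ per epoch, and $L=1$. The \emph{cost} of a family of schedules is the sum of their numbers of epochs.

Proposition \ref{prop:main} provides one cheap family that serves all least squares problems. Without replacement no such family exists. Each epoch then has a bias \cite{GOP}, and this bias can vanish at a stepsize that depends on the problem.

\begin{proposition}\label{prop:IG}
For every family of cost $B\ge1$ there is a problem satisfying Assumptions \ref{ass:smooth} and \ref{ass:quad}, with $n=1$, $P=3$ and $\Delta\le3$, that has the following property. IG with a suitable constant stepsize satisfies $|w-w^*|\le(3/4)^{3K}$ after $K$ epochs, whereas IG with any member of the family ends with $|w-w^*|>1/(300B)$.
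\end{proposition}

\begin{proof}
For $z\in[1/4,1/2]$ take $f_1=\frac12(w+1)^2$, $f_2=\frac12(w+z-2)^2$, $f_3=\frac12(w+1-z)^2$ and $w^0=1$. Then $w^*=0$, and an epoch maps $w$ to $(1-\zeta)^3w+\zeta^2(z-\zeta)$. The constant stepsize $z$ has the stated rate.

For a schedule of $K\ge1$ epochs put $\Pi_k=\prod_{i>k}(1-\zeta_i)^3$. Its final point is $\Pi_0+\sum_k\zeta_k^2(z-\zeta_k)\Pi_k$. This is an affine function of $z$ with slope $\beta=\sum_k\zeta_k^2\Pi_k$. Moreover,
\[
1-\Pi_0\le3\sum_k\zeta_k\Pi_k\le3\sqrt{K\beta}.
\]
If $\beta<1/(36K)$, the final point exceeds $1/4$ for every $z$. Otherwise it is within $1/(300B)$ of zero only on a set of values of $z$ of measure at most $72K/(300B)$. Over the family these measures sum to less than $1/4$, so some $z$ avoids all these sets.
\end{proof}

\begin{proposition}\label{prop:RR}
There are $c,C>0$ such that the following holds for all small $\lambda>0$. For every family of cost at most $c\lambda^{-3/2}$ there is a problem satisfying Assumptions \ref{ass:smooth} and \ref{ass:quad}, with $n=3$, $P=2$ and $\Delta\le3$, that has the following property. RR with a suitable nonincreasing schedule of $O(\lambda^{-1}\log(1/\lambda))$ epochs has expected gap at most $C\lambda$, whereas RR with any member of the family has expected gap greater than $2C\lambda$.
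\end{proposition}

\begin{proof}
For $z\in[0.005,0.008]$ let $f_{1,2}(w)=\frac12w^\top(H\pm D)w\pm\xi^\top w$, where
\[
H=\begin{pmatrix}\lambda&0&0\\0&\frac12&0\\0&0&\frac12\end{pmatrix},\qquad
D=\frac18\begin{pmatrix}0&\sqrt\lambda&\sqrt\lambda\\\sqrt\lambda&1&0\\\sqrt\lambda&0&0\end{pmatrix},\qquad
\xi=\begin{pmatrix}0\\1\\z-1\end{pmatrix}.
\]
Since $\|H^{-1/2}DH^{-1/2}\|<1/2$, we have $0\prec H\pm D\preceq I$. Write $w=(X/\sqrt\lambda,y_1,y_2)$, so that $f=X^2/2+(y_1^2+y_2^2)/4$. Start from $(X,y_1,y_2)=(1,0,0)$.

Let $\omega=\pm1$ be the random order of an epoch. The epoch maps $w$ to
\[
\big((I-\zeta H)^2-\zeta^2D^2\big)w-\zeta^2D\xi+\omega\zeta^2\big((HD-DH)w+H\xi\big).
\]
With $g=(1-2\lambda)/16$, this reads
\begin{align*}
X^+&=\big((1-\zeta\lambda)^2-\tfrac{\zeta^2\lambda}{32}\big)X-\zeta^2\lambda\big[\tfrac{y_1}{64}+\tfrac z8+\omega g(y_1+y_2)\big],\\
y_1^+&=\big((1-\tfrac\zeta2)^2-\tfrac{\zeta^2(1+\lambda)}{64}\big)y_1-\zeta^2\big[\tfrac{X+\lambda y_2}{64}+\tfrac18-\omega(gX+\tfrac12)\big],\\
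y_2^+&=\big((1-\tfrac\zeta2)^2-\tfrac{\zeta^2\lambda}{64}\big)y_2-\zeta^2\big[\tfrac{\lambda y_1}{64}-\omega(gX+\tfrac{z-1}2)\big].
\end{align*}
On the cube $[-1,1]^3$ the square brackets are at most $1$ in absolute value. It follows that the cube is invariant and that on it
\begin{equation}\label{eq:cube}
|X^+-X|\le3\zeta\lambda,\qquad |y_i^+|\le(1-\tfrac78\zeta)|y_i|+\zeta^2 .
\end{equation}
The expected iterates follow the same recursion with $\omega=0$.

We first construct the good schedule. The mean recursion has a fixed point with $X=0$ when its last two equations hold at $y_1=-8z$. The third gives $y_2=O(\lambda)$, and the second becomes $z=\zeta/(64-15\zeta)+O(\lambda)$. The fraction is below $0.0042$ at $\zeta=1/4$ and above $0.0088$ at $\zeta=1/2$. By continuity there is a solution $\zeta^*\in[1/4,1/2]$.

At $\zeta^*$, the linear part $M$ of the mean recursion contracts the maximum norm of $(X,y_1,y_2)$ by the factor $1-\lambda/8$. After $\lceil8\lambda^{-1}\log(1/\lambda)\rceil$ epochs we thus have $|\E X|\le2\lambda$. Since $M$ is symmetric in the variables $w$, its powers satisfy $(M^k)_{X,y_i}=\lambda(M^k)_{y_i,X}$. The terms containing $\omega$ are martingale differences, of size $O(\lambda)$ in $X$ and $O(1)$ in $y_i$. Each of them therefore contributes $O(\lambda)(1-\lambda/8)^k$ to $X$ after $k$ further epochs, and $\operatorname{Var}X=O(\lambda)$.

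Append $\lceil\lambda^{-1/2}\log(1/\lambda)\rceil$ epochs with stepsize $\sqrt\lambda$. By \eqref{eq:cube}, they bring $|y_i|$ to $O(\sqrt\lambda)$ and move $X$ by $O(\lambda\log(1/\lambda))$. The expected gap is then at most $C\lambda$.

Now take any schedule of $K$ epochs. If its stepsizes sum to at most $1/(6\lambda)$, then \eqref{eq:cube} shows that it ends with $X\ge1/2$. Suppose that the sum is larger. The final mean is affine in $z$. The derivatives in $z$ of $(\E X,-\E y_1,\E y_2)$ obey a recursion with nonnegative coefficients and source term $(\zeta^2\lambda/8,0,0)$. Hence
\[
\frac{d\,\E X}{dz}\ge\frac\lambda8\sum_k\zeta_k^2\prod_{i>k}(1-3\lambda\zeta_i)\ge\frac1{576\,\lambda K}.
\]
For the last inequality, keep the epochs with $\sum_{i>k}\zeta_i\le1/(6\lambda)$. Their stepsizes sum to at least $1/(6\lambda)$ and their products are at least $1/2$, so the Cauchy--Schwarz inequality applies.

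An expected gap of at most $2C\lambda$ requires $|\E X|\le2\sqrt{C\lambda}$. This confines $z$ to a set of measure $O(\lambda^{3/2}K)$. If $c$ is small, these sets do not cover $[0.005,0.008]$.
\end{proof}

\subsection{General convex sums}

Without Assumption \ref{ass:quad}, even full adaptivity does not help. By a \emph{first-order algorithm} we mean any randomized procedure that queries points, receives the values and gradients of all components at them, and returns a point. The output counts as the last query.

\begin{proposition}\label{prop:convex}
Let $m$ be large, and put $T=100m^2$, $Q=2^{m-2}$ and $\eps=Q^{-26}$. For every $P$ and every first-order algorithm with at most $Q$ queries, there is a problem, of dimension polynomial in $Q$, with the following properties.
\begin{itemize}
\item[i)] It is strongly convex and satisfies Assumption \ref{ass:smooth} with $L=1$ and $\Delta\le1$.
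\item[ii)] Some nonincreasing schedule in $\mathcal S_T$ has gap at most $\eps$ for every sequence of indices. This remains true if each stepsize is perturbed by at most $m^{-4}$.
\item[iii)] With probability at least $1/2$, the output of the algorithm has gap at least $Q\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
All components will equal one function $F(s,y,x)$, with $s\in\R$, $y\in\R^m$ and $x\in\R^d$, and the starting point is $(1,0,0)$. The variable $s$ is a clock, and $y$ records whether the run is ahead of or behind a reference clock. One secret record reveals the minimizer of a hard function of $x$.

\emph{Construction.} The hard function is a smoothed version of Nemirovski's, in the randomized form of \cite{WS}. Let $u_1,\dots,u_Q$ be independent uniform unit vectors in $\R^d$. Put $v=-\frac1Q\sum_iu_i$, $\gamma=1/(8Q^2)$, $\tau=\gamma/10$, and
\begin{align*}
G_k(x)&=\max\Big\{0,\ 2\|x\|-4,\ \max_{i\le k}\Big(u_i^\top x+\frac1{4Q}-i\gamma\Big)\Big\},\\
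h_k(x)&=\min_z\big\{\tau G_k(z)+\tfrac12\|x-z\|^2\big\}.
\end{align*}
The function $h_k$ is convex with $1$-Lipschitz gradient, $0\le h_k\le\tau G_k$, and $\|\nabla h_k\|\le2\tau$. The minimum is attained within distance $2\tau<\gamma/4$ of $x$. So the value and the gradient of $h_k$ at $x$ depend only on $G_k$ in that ball.

Fix two smooth functions. The first, $\psi$, is odd, is supported in $[-2,2]$ and equals $1$ on $[1/2,3/2]$. The second, $\chi$, takes values in $[0,1]$, vanishes on $(-\infty,0]$ and equals $1$ on $[1/10,\infty)$. For $t\le m$ let
\[
\bar\zeta_t=\frac12-\frac t{8m},\qquad \bar s_t=\prod_{r\le t}\Big(1-\frac{\bar\zeta_r}m\Big).
\]
The numbers $\bar s_0,\dots,\bar s_m$ lie in $[1/2,1]$ and are at least $3/(16m)$ apart. Let $b\in\{-1,1\}^m$ be uniform and independent of the $u_i$. With $a=m^{-8}$, $\lambda=Q^{-8}$ and $\rho=Q^{-9}$, define
\begin{align*}
F(s,y,x)={}&\frac{s^2+\|y\|^2}{2m}+\frac\lambda2\|x\|^2+\frac{\rho^2}2h_Q(x/\rho)\\
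&-a\sum_{t=1}^m\psi\big(m^3(s-\bar s_t)\big)\sin y_t-5\rho\sin(v^\top x)\prod_{t=1}^m\chi(b_ty_t/a).
\end{align*}
Note that $\eps=\lambda\rho^2$. The fourth term depends only on $(s,y)$, and its summands have disjoint supports, so its Hessian has norm $O(m^{-2})$. The Hessian of the fifth term has norm at most $\rho\,m^{O(1)}=o(\lambda)$. Hence $F$ is strongly convex with $1$-Lipschitz gradient. The gradient in $(s,y)$ vanishes at $(0,0,x)$, so
\begin{equation}\label{eq:Flower}
F(s,y,x)\ge F(0,0,x)\ge\tfrac12\rho^2h_Q(x/\rho)\ge0 .
\end{equation}
As $F(1,0,0)\le1$ and $\sigma=0$, this proves i).

\emph{The good schedule.} Suppose that
\begin{equation}\label{eq:orth}
|u_i^\top u_k|\le1/(2Q)\qquad\text{for all }i\ne k .
\end{equation}
Then $u_i^\top v\le-1/(2Q)$ and $\|v\|^2\le2/Q$. For $t\le m$, choose $\zeta_t$ so that $\prod_{r\le t}(1-\zeta_r/m)=\bar s_t+b_tm^{-3}$. For $m<t\le T$, put $\zeta_t=1/4$. Since $\zeta_t=\bar\zeta_t+O(m^{-2})$ for $t\le m$, the schedule is nonincreasing and lies in $\mathcal S_T$.

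Run it with perturbations of size at most $m^{-4}$. After step $t\le m$, the number $m^3(s-\bar s_t)$ is within $1/m$ of $b_t$. There $\psi=b_t$ and $\psi'=0$, so the clock is undisturbed. Step $t+1$ moves $y_t$ from $0$ to $\zeta_{t+1}ab_t$. Through step $m+1$ the fifth term has zero gradient, because $y_m=0$ at the points where the gradient is taken. After that step, $b_ty_t\ge a/10$ for all $t$, and the fourth term stays inactive. At step $m+2$ the product in the fifth term equals $1$.

Throughout the run $\|x\|\le3T\rho$. Summing the increments of $x$ therefore gives, at the end,
\[
x/\rho=cv+e,\qquad 1\le c\le3T,\qquad \|e\|\le T(\tau+3T\lambda)\le1/(4Q).
\]
Thus $\|x\|\le\rho$ and $h_Q(x/\rho)=G_Q(x/\rho)=0$. After step $m+1$, each step multiplies $(s,y)$ by a factor at most $1-1/(5m)$ and adds a vector of norm at most $\rho^2m^{O(1)}$. Since $e^{-19m}\le\rho^2$, the run ends with $|s|+\|y\|\le\rho^2m^{O(1)}$. So its final value is at most $\lambda\rho^2/2+\rho^4m^{O(1)}\le\eps$. With \eqref{eq:Flower}, this proves ii) and shows that $\min F\le\eps$.

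\emph{The lower bound.} We may assume that there are exactly $Q$ queries. Consider an auxiliary run in which query $k$ is answered without the fifth term and with $h_k$ in place of $h_Q$. In this run, query $k$ is independent of $b$ and of $u_k,\dots,u_Q$. We exclude two events.

The first is that some query has $b_ty_t>0$ for all $t$. It has probability at most $Q2^{-m}=1/4$. The second is that \eqref{eq:orth} fails, or that some query $k$ has $\|x/\rho\|\le6$ and $|u_i^\top x/\rho|>\gamma/4$ for some $i\ge k$. By Chebyshev's inequality and a union bound, it has probability at most $1/4$ for a suitable $d=Q^{O(1)}$.

Outside these events, the fifth term and its gradient vanish at every query. Moreover, at query $k$ we have $G_k=G_Q$ on the ball of radius $\gamma/4$ around $x/\rho$. Indeed, if $\|x/\rho\|\le6$, the $k$th affine function dominates the later ones on this ball. Otherwise $2\|z\|-4$ dominates all of them. So the true run coincides with the auxiliary run.

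On the ball that belongs to the output, the same two cases give $G_Q\ge\frac1{4Q}-Q\gamma-\frac\gamma2\ge\frac1{16Q}$. By \eqref{eq:Flower}, the value of $F$ at the output is at least $\rho^2\tau/(32Q)=Q^5\eps/2560\ge(Q+1)\eps$. Averaging over $(b,u_1,\dots,u_Q)$ gives one realization that satisfies both \eqref{eq:orth} and iii).
\end{proof}

\begin{remark}
For IG and RR with one stepsize per epoch, take $f_1=F$ and $f_p=0$ for $p>1$. An epoch is then one gradient step on $F$. So Proposition \ref{prop:convex} holds with $T$ epochs and with all gaps divided by $P$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Whether control can replace tuning depends on both the problem class and the sampling rule. For least squares sampled with replacement, a one-parameter family of warm-up-and-decay schedules matches every unimodal schedule with stepsizes at most $1/(2L)$, in the sense of \eqref{eq:main} and at polylogarithmic overhead. A logarithmic number of function values suffices to select among its members. For general smooth convex sums, no first-order method has such a guarantee.

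The constants and the power of the logarithm in Proposition \ref{prop:main} have not been optimized, and we make no claim about practical performance. Two questions remain open. The first is whether the left inequality in \eqref{eq:class} can be dropped, which would admit arbitrary cyclic schedules as competitors. The second is whether an adaptive controller can compete with the best IG or RR schedule on least squares. Propositions \ref{prop:IG} and \ref{prop:RR} exclude only preset families.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:quiet}]
Let $\wb$ have $m$ steps. Let $x_t$ be the image of $x$ under the linear part of $\wb_{\le t}$, and put $r_t=\E|x_t|^2$. Let $q_{t,k}$ be the second moment of the $k$th coordinate of $x_t$ in an orthonormal eigenbasis of $H$, and let $\lambda_k\in[0,1]$ be the corresponding eigenvalue. By \eqref{eq:moments},
\begin{equation}\label{eq:second}
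q_{t,k}=(1-a_t\lambda_k)^2q_{t-1,k}+a_t\theta_tn_{t,k},\qquad n_{t,k}\ge0,\qquad \sum_kn_{t,k}\le r_{t-1}.
\end{equation}
In particular $r_t\ge(1-a_t)^2r_{t-1}\ge16^{-a_t}r_{t-1}$, which proves ii).

Fix $\Lambda\in[0,1]$ with $\Lambda U\le\ell$. Write $r_t=r_t^-+r_t^+$, where the two parts collect the eigenvalues $\lambda_k\le\Lambda$ and $\lambda_k>\Lambda$. Put
\[
\pi_t=\prod_{i\le t}(1-a_i\Lambda)^2,\qquad K=\max_{0\le t\le m}r_t/\pi_t .
\]
By \eqref{eq:second}, $r_t^-/\pi_t$ is nondecreasing in $t$.

To bound $r_t^+$, fix $t$ and let $D_i=\sum_{i<k\le t}a_k$. For $\Lambda<\lambda\le1$ we have $1-a\lambda\le(1-a\Lambda)(1-a(\lambda-\Lambda))$. Hence
\[
\lambda\prod_{i<k\le t}(1-a_k\lambda)^2\le\frac{\pi_t}{\pi_i}\,\lambda e^{-2(\lambda-\Lambda)D_i}\le\frac{\pi_t}{\pi_i}\Big(\Lambda+\frac1{1+2D_i}\Big).
\]
Since $a_i\le1/2$, we also have $r_{i-1}\le4K\pi_i$ and
\[
\sum_{i\le t}\frac{a_i}{1+2D_i}\le\int_0^U\frac{2\,ds}{1+2s}\le\log(1+18\ell T)\le\ell .
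\]
The last inequality holds because $e^\ell\ge\ell e^{\ell/2}\ge20\ell T$. Unrolling \eqref{eq:second} now gives
\[
\frac{r_t^+}{\pi_t}\le r_0^++\frac{4K}{16\ell}(\Lambda U+\ell)\le r_0^++\frac K2 .
\]
Thus $K\le r_m^-/\pi_m+r_0^++K/2$, and so
\begin{equation}\label{eq:three}
r_t\le2\,\frac{\pi_t}{\pi_m}\,r_m^-+2\pi_t\,r_0^+\qquad\text{for all }t .
\end{equation}

For $\Lambda=0$ we have $r_m^-=0$, so $r_m\le2r_0$. Applying this bound to the suffixes in \eqref{eq:V} gives $\cV(\wb)\le2T\sigma^2$. This proves i).

For iii), take $\Lambda=\min\{1,\ell/U\}$, and let $u\le U/\ell+1/2$ be the duration of $\wb_{>t}$. Then $\Lambda u\le3/2$, so $\pi_t/\pi_m\le16^{3/2}=64$. If $\Lambda=1$, then $r_0^+=0$. Otherwise $2\pi_t\le2e^{-2\Lambda(U-u)}\le2e^{3-2\ell}\le e^{-\ell}$. In both cases \eqref{eq:three} gives iii).
\end{proof}

\end{document}
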